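# The worst-case loss of the cutting angle method for sub-topical functions over a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daryaei and Yaghoobi proved convergence of a cutting angle method for minimizing a sub-topical function over $S_a=\{x\in\mathbb R^n_+:\sum_i x_i/a_i=1\}$. We ask how much can be saved by using the best deterministic method instead. The *loss* is the supremum, over all accuracies, of the ratio of their worst-case numbers of evaluations. When any optimal solution of the subproblem may be returned, we show that the loss equals, within a factor $O(n)$, the number of nonnegative integer vectors $z$ with $\sum_i z_i/a_i<\sum_i1/a_i$. It is then at least $4^{n-o(n)}$ on every simplex. For fixed $n$ and every deterministic way of choosing among optimal solutions, the loss has exact order $\prod_i(a_i/\min_j a_j)$. Under the same conditions, a loss of at least a small power of $\max_i a_i/\min_i a_i$ persists along a sequence of accuracies tending to zero.

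**AMS subject classifications (2020):** 90C26, 90C60, 65K05.

**Keywords:** Cutting angle method; Sub-topical functions; Global optimization; Lower bounds; Lattice points.

## 1 Introduction

The cutting angle method minimizes a function by repeatedly minimizing a lower approximation built from the values seen so far. It was introduced in [1] and developed for increasing positively homogeneous functions on the unit simplex in [3].

A function $f:\mathbb R^n\to\mathbb R$ is sub-topical if it is increasing and $f(x+\lambda\mathbf 1)\le f(x)+\lambda$ for all $\lambda\ge0$, where $\mathbf 1=(1,\dots,1)$. Daryaei and Yaghoobi [5] adapted the method to the problem

$$f^*=\min_{x\in S_a}f(x),\qquad S_a=\Big\{x\in\mathbb R^n_+:\sum_{i=1}^n\frac{x_i}{a_i}=1\Big\},$$

with $f$ sub-topical and arbitrary intercepts $a_i>0$. They proved that every limit point of the iterates is optimal, but gave no rate.

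The closest quantitative results concern Lipschitz functions. In one variable, Piyavskii's algorithm uses at most $4N+1$ evaluations when a best possible algorithm uses $N$ [6]. In several variables there are upper bounds in terms of packing numbers, and lower bounds valid for all certified algorithms [2, 4, 14]. These bounds still differ by a factor exponential in the dimension [14], and they do not say whether a deepest-point method really loses such a factor. In convex optimization, Kelley's cutting plane method is known to be exponentially slow [9, Section 3.3]. We know of no earlier determination of the loss of the cutting angle method, or of its dependence on $a$.

Here we show that the loss is governed by the integer

$$Z=Z(a)=\#\Big\{z\in\mathbb Z^n_+:\ \sum_{i=1}^n\frac{z_i}{a_i}<\sum_{i=1}^n\frac1{a_i}\Big\}.$$

The subproblem of the method may have many optimal solutions, and [5] allows any of them. We call a deterministic way of choosing one a *rule*. For $n\ge2$ we prove the following.

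* For the worst rule, the loss lies between $Z/(360n)$ and $Z+n+1$ (Theorem 1).
* On the unit simplex with $n\ge3$, the loss has order $4^n/\sqrt n$ for every rule that returns basic solutions of the mixed integer program of [5] (Theorem 2).
* For every rule, the loss is at least $C^{-n}Z$ with $C$ absolute, and on the unit simplex it is exponential in $n$ (Theorem 3).
* These lower bounds use accuracies comparable to $(\sum_i1/a_i)^{-1}$. As the accuracy tends to zero, the upper limit of the ratio is still at least $c_n(\max_i a_i/\min_i a_i)^{1/(n+2)}$, for every rule (Theorem 4). We do not claim that this exponent is sharp.

Section 2 fixes the model and collects four lemmas. Section 3 determines the loss for the worst rule, and Section 4 treats arbitrary rules. Section 5 gives two examples.

## 2 Preliminaries

Let $n\ge2$ and $d=n-1$. We write $x<y$ if $x_i<y_i$ for every $i$, and then say that $x$ is strictly below $y$.

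Put $\sigma=\sum_i1/a_i$. Replacing $a$ by $\sigma a$ and $f(x)$ by $\sigma f(x/\sigma)$ preserves sub-topicality and $Z$, and multiplies all iterates and errors by $\sigma$. After this scaling and a permutation, we may assume that the numbers $p_i=1/a_i$ satisfy

$$p_1\le\dots\le p_n,\qquad p_1+\dots+p_n=1 .$$

We do so from now on. Thus $S=S_a=\{x\ge0:\langle p,x\rangle=1\}$ contains $\mathbf 1$. We call $\langle p,y\rangle$ the *weight* of $y$, and we put $q=1-p_n$. The unit simplex becomes $a=n\mathbf 1$, where accuracy $\varepsilon$ corresponds to accuracy $\varepsilon/n$ before scaling.

We now recall the method [5, Algorithm 2]. It first evaluates the vertices $x^i=a_i\mathbf e_i$, $1\le i\le n$. Given the values $v_j=f(x^j)$, set

$$b^j=x^j-v_j\mathbf 1,\qquad h_k(x)=\max_{j\le k}\min_i\,(x_i-b^j_i),\qquad L_k=-\min_Sh_k .$$

For $k\ge n$, the point $x^{k+1}$ is a minimizer of $h_k$ on $S$, chosen by the rule from the preceding points and values. We call $b^j$ an *apex* (it is $-y^j$ in the notation of [5]) and $L_k$ the *depth*. By [5, Proposition 1], $h_k\le f$, with equality at $x^1,\dots,x^k$. On $S$, the term of $h_k$ given by the $i$th vertex equals $x_i-a_i+v_i$.

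**Definition 1.** Let $\varepsilon>0$ and let $R$ be a rule.

(i) $T_R(\varepsilon)$ is the least $k\ge n$ such that $\min_{j\le k}f(x^j)\le f^*+\varepsilon$ for every sub-topical $f$.

(ii) $Q(\varepsilon)$ is the least number of evaluations with which some deterministic method returns, for every sub-topical $f$, an evaluated point of $S$ with value at most $f^*+\varepsilon$. Such a method may be adaptive and may evaluate $f$ anywhere in $\mathbb R^n$.

(iii) The loss of $R$ is $\rho_R=\sup_{\varepsilon>0}T_R(\varepsilon)/Q(\varepsilon)$, and $\rho=\sup_R\rho_R$.

**Remark 1.** Algorithm 3 of [5] adds stopping tests, which apply only at a global minimizer, and it never reports an initial vertex. Neither change can reduce the number of evaluations needed. Our upper bounds use only the later iterates, so all results apply to that version as well.

The first lemma adapts Sukharev's covering argument [11].

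**Lemma 1.** $Q(\varepsilon)$ is the least number of sets $\{x\in S:x\ge b\}$, with $\langle p,b\rangle=1-\varepsilon$, that cover $S$. In particular, it does not depend on $p$, and $Q(1)=1$, $Q(1-1/n)\le n$. For $\varepsilon\le1$,

$$\varepsilon^{-d}\le Q(\varepsilon)\le C_0\,n\ln n\,(1+\sqrt\varepsilon)^{2d}\,\varepsilon^{-d},\tag{1}$$

where $C_0$ is an absolute constant.

*Proof.* For $\varepsilon\ge1$, one set covers $S$, and one evaluation suffices because $f(\mathbf 1)\le f(x+\mathbf 1)\le f(x)+1$ on $S$.

Let $\varepsilon<1$ and take a covering. Replacing each $b$ by its positive part, scaled down to weight $1-\varepsilon$, only enlarges its set. Then $b+\varepsilon\mathbf 1\in S$, and $f(b+\varepsilon\mathbf 1)\le f(x)+\varepsilon$ whenever $x\ge b$. So it suffices to evaluate these points.

Conversely, suppose a method evaluates $g(x)=\langle p,x\rangle-1$ at $w^1,\dots,w^N$. The points $w^j-(g(w^j)+\varepsilon)\mathbf 1$ have weight $1-\varepsilon$. Suppose their sets miss some $\xi\in S$. Then, for some $\varepsilon'>\varepsilon$, the sub-topical function

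$$\min\{g(x),\ \max_i(x_i-\xi_i)-\varepsilon'\}$$

agrees with $g$ at every $w^j$. It equals $-\varepsilon'$ at $\xi$ and $0$ at the returned point, so the method fails.

In the coordinates $p_ix_i$, we are covering the unit simplex by homothetic copies of ratio $\varepsilon$. The points $b=a_i\mathbf e_i/n$ give $Q(1-1/n)\le n$, and volume gives the lower bound in (1).

By Rogers and Zong [10], a $d$-dimensional convex body $K$ can be covered by $O(d\ln(d+1))\operatorname{vol}(K-H)/\operatorname{vol}H$ translates of a convex body $H$. For $\Delta=\operatorname{conv}(0,\mathbf e_1,\dots,\mathbf e_d)$, splitting into orthants gives

$$\frac{\operatorname{vol}(\Delta-\varepsilon\Delta)}{\operatorname{vol}\Delta}=\sum_k\binom dk^2\varepsilon^k\le(1+\sqrt\varepsilon)^{2d}.$$

This proves the upper bound. □

For $1\le k\le n$, put

$$U_k=\Big\{z\in\mathbb Z_+^k:\sum_{i\le k}p_iz_i<1\Big\},\qquad Z_k=|U_k|,\qquad P_k=\sum_{i\le k}p_i,\qquad V_k=\frac1{k!\,p_1\cdots p_k}.$$

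Thus $Z=Z_n$. Such counts also occur in birational geometry (see [8]), and we claim no novelty for the following estimates.

**Lemma 2.** The following statements hold:

(i) $V_k\le Z_k\le(1+P_k)^kV_k$.

(ii) $Z_k\le(1+2/P_k)Z_{k-1}$ for $k\ge2$.

(iii) $Z\ge\frac1n\binom{2n-1}n$, and $Z=\binom{2n-1}{n}$ if $a=n\mathbf 1$.

*Proof.* (i) The cubes $z+[0,1)^k$, $z\in U_k$, cover $\{\xi\ge0:\sum p_i\xi_i<1\}$ and lie in $\{\xi\ge0:\sum p_i\xi_i<1+P_k\}$.

(ii) The lines parallel to $\mathbf e_i$ that meet $U_k$ correspond to the points of $U_k$ with $z_i=0$. Exchanging coordinates $i$ and $k$ shows that there are at most $Z_{k-1}$ of them. A line with $l$ points contributes $l^2$ to $\sum_{z\in U_k}(2z_i+1)$. By the Cauchy–Schwarz inequality, this sum is at least $Z_k^2/Z_{k-1}$. Multiplying by $p_i$ and summing over $i$ gives $(2+P_k)Z_k\ge P_kZ_k^2/Z_{k-1}$.

(iii) There are $\binom{2n-1}n$ vectors $z\in\mathbb Z^n_+$ with $\sum z_i<n$. The cyclic shifts of such a vector have mean weight less than one, so one of them lies in $U_n$. If $a=n\mathbf 1$, these vectors are exactly the points of $U_n$. □

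We shall use the geometric picture familiar from the polyblock method [12] and multidimensional bisection [13]. At stage $k$, call $y\in\mathbb R^n$ *free* if none of $b^1,\dots,b^k$ is strictly below $y$. Every point below a free point is free, and

$$h_k(x)\le-L\iff x+L\mathbf 1\text{ is free}.$$

Put $\ell(y)=\min\{\langle p,y\rangle-1,\ \min_iy_i\}$. Then $\ell(x+L\mathbf 1)=L$ for $x\in S$, and $y-\ell(y)\mathbf 1$ always dominates a point of $S$. Hence

$$L_k=\max\{\ell(y):y\text{ is free}\}.\tag{2}$$

If $v_i\ge0$ and $y>0$, the apex of the $i$th vertex is strictly below $y$ exactly when $y_i>a_i-v_i$.

To prove lower bounds, we may feed values to the method without naming a function. Call $v_1,\dots,v_k$ *admissible* if no apex is strictly below another.

**Lemma 3.** Suppose that the rule $R$ is fed admissible values $v_1,\dots,v_k$, where $k\ge n$, and that $\min_jv_j+L_k>\varepsilon$. Then $T_R(\varepsilon)\ge k+1$.

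*Proof.* We have $h_k(x^j)=v_j+\max_l\min_i(b^j_i-b^l_i)$, so admissibility says precisely that $h_k(x^j)=v_j$ for all $j$. The function $h_k$ is sub-topical. Applied to it, the method produces the same $k$ points, and its error is $\min_jv_j+L_k$. □

**Remark 2.** Values of a sub-topical function are always admissible. Also, if $j>n$ and $v_j\ge-L_{j-1}$, then $b^j\le x^j+L_{j-1}\mathbf 1$, so no earlier apex is strictly below $b^j$. In that case we need only check that $b^j$ is not strictly below an earlier apex.

The next lemma forces the method to remove lattice points one at a time.

**Lemma 4.** Let $t,\varepsilon>0$, let $\Lambda$ be a translate of $t\mathbb Z^n$, and let $\hat y$ be the least point of $\Lambda$ with $\hat y\ge y$. Suppose that, at some stage, every free $y$ with $\ell(y)>\varepsilon$ satisfies

$$\hat y\text{ is free}\quad\text{and}\quad\langle p,\hat y\rangle-1\le t\le\min_i\hat y_i.\tag{3}$$

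Let $P$ be the set of free $y\in\Lambda$ with $\ell(y)>\varepsilon$. Give each of the next $|P|$ iterates the value $t-L$, where $L$ is the depth at which it is chosen. Then, for any rule, each such iterate $x$ satisfies $\varepsilon<L\le t$ and $x+L\mathbf 1\in P$.

*Proof.* By (3), $P$ is finite and $\ell(y)=\langle p,y\rangle-1$ on $P$. If $P\neq\emptyset$, then $L>\varepsilon$ by (2). Let $x$ be the next iterate and $y=x+L\mathbf 1$. By (2) and (3),

$$L\ge\ell(\hat y)=\langle p,\hat y\rangle-1\ge\langle p,y\rangle-1=L .$$

Thus $y=\hat y\in P$ and $L\le t$.

The new apex is $b=y-t\mathbf 1\in\Lambda$. If $y'\in P$ and $y'>b$, then $y'\ge y$, and (2) forces $y'=y$. So $P$ loses exactly one point. Since $b\in\Lambda$, the inequality $b<\hat w$ implies $b<w$ for every $w$. Hence (3) still holds at the next stage, and induction completes the proof. □

## 3 Loss of the cutting angle method

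We begin with the upper bound. It uses the usual separation argument for deepest-point methods (compare [4]).

**Proposition 1.** For every rule $R$ and every $\varepsilon>0$, we have $T_R(\varepsilon)\le Z\,Q(\varepsilon)+n+1$.

*Proof.* Suppose that $f(x^j)\ge f^*+\varepsilon'$ for $n<j\le k$, where $\varepsilon'>\varepsilon$. For $n<j<l\le k$,

$$f(x^j)+\min_i(x^l_i-x^j_i)\le h_{l-1}(x^l)\le f^*,$$

so $x^j$ and $x^l$ differ by at least $\varepsilon'$ in some coordinate.

Take an optimal covering as in Lemma 1. On one of its sets $\{x\in S:x\ge b\}$, the map $x\mapsto\lfloor(x-b)/\varepsilon'\rfloor$ is injective on these iterates. Its values are nonnegative integer vectors of weight at most $\varepsilon/\varepsilon'<1$. Hence $k-n\le Z\,Q(\varepsilon)$. □

Two constructions show that the factor $Z$ is nearly attained. The first keeps the method on a facet.

**Proposition 2.** If $n\ge3$, then some rule $R$ has $T_R(1)\ge qZ/36$.

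*Proof.* Write $w(z)=\sum_{i\le n-2}p_iz_i$, and define

$$\begin{aligned}
D_0&=\{z\in U_{n-2}:w(z)<p_{n-1}\},\\
D_1&=\{z\in U_{n-2}:p_i(z_i+1)\ge1\text{ for some }i\},\\
B&=U_{n-2}\setminus(D_0\cup D_1).
\end{aligned}$$

We first bound $|B|$. Adding $\lceil p_{n-1}/p_1\rceil\mathbf e_1$ maps $D_0$ injectively into $U_{n-2}\setminus D_0$, because $2p_{n-1}+p_1\le1$.

Next let $z\in D_1$, with $p_i(z_i+1)\ge1$, and put $z'=z-\mathbf e_i$. Then

$$p_iz'_i\ge1-2p_i\ge p_{n-1}\ge p_i>\sum_{j\ne i}p_jz'_j .$$

So $z'\notin D_0$, and $i$ can be recovered from $z'$. Moreover $p_i(z_i'+1)<1$, and $p_j(z'_j+1)<p_i+p_j<1$ for $j\ne i$. Thus $z\mapsto z'$ maps $D_1$ injectively into $B$. It follows that $Z_{n-2}\le2(|B|+|D_1|)\le4|B|$. By Lemma 2(ii),

$$Z\le3(1+2/q)Z_{n-2}\le36|B|/q .$$

Choose $\eta\in(1,a_n]$ so close to $1$ that $\eta w(z)\le1$ and $\eta p_i(z_i+1)\le1$ for all $z\in B$ and $i\le n-2$. Consider the sub-topical function

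$$f(x)=\min\{x_n,\ a_n-\eta\}.\tag{4}$$

It is nonnegative on $S$, and the last vertex gives $h_k(x)\ge x_n-\eta\ge-\eta$ on $S$. For $z\in B$, put

$$x(z)=\big(\eta z,\ a_{n-1}(1-\eta w(z)),\ 0\big)\in S .$$

We have $f(x(z))=0$ and $x_i(z)-a_i\le-\eta$ for $i<n$. Hence $h_n(x(z))=-\eta$.

List $B$ in order of nonincreasing $\sum_iz_i$. If $z'$ precedes $z$, then $z_i\le z_i'-1$ for some $i$, so the term contributed by $x(z')$ is at most $-\eta$ at $x(z)$. Each $x(z)$ is therefore an optimal solution of the subproblem when its turn comes. For a rule making these choices, the depth is still $\eta>1$ after $n+|B|-1$ evaluations. Now apply Lemma 3. □

When $q$ is small, the facet holds too few points. The second construction uses the facet only to set up a lattice, through which the method then moves into the interior.

**Proposition 3.** If $q\le1/(10n)$, then some rule $R$ has $T_R(1-1/n)\ge Z/28$.

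*Proof.* Let $\Lambda=(\frac12+\mathbb Z)^d\times\mathbb Z$. For $i\le d$, choose $v_i\in[1,2)$ so that $\beta_i=a_i-v_i$ lies in $\frac12+\mathbb Z$. Since $a_i\ge1/q\ge20$, we have $\beta_i>0$. Put $v_n=a_n-1$. Then $h_k(x)\ge x_n-1\ge-1$ on $S$.

*First phase.* As long as there is a free point $(c,1)\in\Lambda$ with $c\ge\frac32\mathbf 1$ and weight at least $2$, choose one of least weight. Write its weight as $2+sq$. By minimality, $sq<p_i$ for every $i$ with $c_i\ge\frac52$.

We claim that $s<\frac12$. Some $c_i$ is at least $\frac52$, since otherwise the weight is $1+q/2$. If all such indices had $p_i>q/2$, there would be only one. Since $c_i\le\beta_i\le a_i-1$, the weight would then be at most

$$p_i(a_i-1)+\tfrac32(q-p_i)+1-q=2+\tfrac12q-\tfrac52p_i<2 .$$

This proves the claim.

Consequently $x=(c-(1+s)\mathbf 1,\,0)$ lies in $S$. The point $x+\mathbf 1\le(c,1)$ is free, so $x$ is an optimal solution of the subproblem. Let the rule choose it, and give it the value $1-s$. Its apex is

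$$(c-2\cdot\mathbf 1,\ s-1).\tag{5}$$

The point $(c,1)$ is no longer free. There are finitely many candidates, so the phase ends.

*Second phase.* Put $t=1$ and $\varepsilon=1-1/n$. A free $y$ with $\ell(y)>\varepsilon$ has all coordinates greater than $\frac12$, and $y_n\le1$. So $\hat y=(c,1)$ with $c\ge\frac32\mathbf 1$. Every positive coordinate of every apex is a lattice value, so $\hat y$ is free. Its weight is less than $2$ because the first phase has ended. Thus (3) holds, and we feed the values of Lemma 4. The resulting apexes have the form $(c-\mathbf 1,0)$.

*Admissibility.* All values are nonnegative and all iterates are chosen at positive depth, so Remark 2 applies.

* The $i$th vertex apex is positive only in coordinate $i$. Hence no vertex apex is strictly below another.
* Each later apex is positive in one of its first $d$ coordinates, so it is not strictly below $b^n$. Its last coordinate is at least $-1\ge-v_i$, so it is not strictly below $b^i$ for $i\le d$.
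* If one apex (5) were strictly below another, the weights of the corresponding points $(c,1)$ would differ by at least $q$. But both lie in $[2,2+q/2)$.
* An apex of the second phase has last coordinate $0$, which is at least that of every apex of either phase.

Lemmas 3 and 4 therefore give $T_R(\varepsilon)\ge|P|$.

*Counting.* A point $(c',1)\in\Lambda$ strictly above an apex (5) has $c'\ge c-\mathbf 1$, and so has weight at least $2-q$. Hence $P$ contains every $(c,1)\in\Lambda$ with

$$c\ge\tfrac32\mathbf 1,\qquad 1+q-\tfrac1n<\sum_{i\le d}p_ic_i<1-q .$$

Here the upper bound also gives $c_i<a_i-1$, and hence $c_i\le\beta_i$.

Such a $c$ is obtained by rounding up any $\xi>\frac12\mathbf 1$ with $1+q-\frac1n<\sum p_i\xi_i<1-2q$. Comparing volumes,

$$|P|\ge V_d\Big[\big(1-\tfrac52q\big)^d-\big(1+\tfrac q2-\tfrac1n\big)^d\Big]\ge V_d\big[\tfrac34-e^{-0.475}\big]\ge\tfrac18V_d .$$

By Lemma 2, $Z\le3Z_d\le3e^{0.1}V_d<3.5\,V_d$. This completes the proof. □

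We can now prove the main result.

**Theorem 1.** For every $n\ge2$ and every simplex $S_a$, the loss of the worst rule satisfies

$$\max\Big\{\frac q{36},\frac1{360n}\Big\}\,Z\ \le\ \rho\ \le\ Z+n+1 .$$

In particular, $\rho\ge\binom{2n-1}{n}/(360n^2)$.

*Proof.* The upper bound follows from Proposition 1.

For $n\ge3$, Proposition 2 and $Q(1)=1$ give $\rho\ge qZ/36$. For $n=2$ this inequality is trivial, since $Z\le3\lceil1/q\rceil\le6/q$ and $\rho\ge1$. It implies $\rho\ge Z/(360n)$ when $q\ge1/(10n)$.

For smaller $q$, Proposition 3 and $Q(1-1/n)\le n$ give $\rho\ge Z/(28n)$. The last assertion follows from Lemma 2(iii). □

**Remark 3.** If the two smallest intercepts satisfy $a_{n-1}\le Ka_n$, then $q\ge1/(K+1)$. For bounded $K$, Theorem 1 thus determines $\rho$ within a constant factor, uniformly in the dimension and in the other intercepts.

On the unit simplex, the unfavorable choices are the natural ones. The subproblem is solved in [5] through a mixed integer program, numbered (13) there. Take its constant $M$ so large that all switched-off constraints are slack. Call a rule *basic* if it returns an optimal vertex of a polyhedron obtained from that program by fixing the binary variables.

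**Theorem 2.** Let $a=n\mathbf 1$ with $n\ge3$, and let $R$ be a basic rule. If $\varepsilon\le1$ and $r=\lceil n/\varepsilon\rceil-1$, then

$$\binom{r+n-2}{n-2}<T_R(\varepsilon)\le\binom{r+n}{n}+n+1.\tag{6}$$

Moreover:

(i) $\frac14\binom{2n-1}n<\rho_R\le\binom{2n-1}n+n+1$.

(ii) If $n\to\infty$, $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$, then $T_R(\varepsilon)/Q(\varepsilon)=e^{n+o(n)}$.

*Proof.* For the upper bound in (6), repeat the proof of Proposition 1 with the single map $x\mapsto\lfloor x/\varepsilon'\rfloor$. Its values have coordinate sum at most $r$.

For the lower bound, use the function (4) with $\eta=n/r>\varepsilon$. Let $G$ be the set of points of $S\cap\eta\mathbb Z^n$ with $x_n=0$. It has $\binom{r+n-2}{n-2}\ge n$ elements, including the first $n-1$ vertices.

Suppose that all evaluated points other than $x^n$ lie in $G$, and that some point of $G$ has not been evaluated. At that point $h_k=-\eta$, since distinct points of $G$ differ by at least $\eta$ in each direction in some coordinate. As $h_k(x)\ge x_n-\eta$, the depth is $\eta$ and every minimizer has $x_n=0$.

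All apexes lie in $\eta\mathbb Z^n$. A basic rule therefore returns a vertex of a set $\{x\in S:x_i\le\beta_i\ \text{for all } i\}$ with $\beta_i\in\eta\mathbb Z\cup\{\infty\}$. At least $n-1$ coordinates of this vertex are at their bounds, and the coordinates sum to $r\eta$. So the new iterate lies in $G$. By induction the depth is $\eta$ after $|G|$ evaluations, and Lemma 3 proves (6).

For (i), take $\varepsilon=1$, so that $r=n-1$, and note that $\binom{2n-3}{n-2}=\frac n{4n-2}\binom{2n-1}n$. The upper bound is Proposition 1.

For (ii), Stirling's formula shows that both sides of (6) are $(e/\varepsilon)^ne^{o(n)}$, while $Q(\varepsilon)=\varepsilon^{-n}e^{o(n)}$ by (1). □

## 4 Lower bounds for every rule

We next show that a better choice among optimal solutions cannot remove the loss.

**Proposition 4.** Let $t>0$ and $m\in\mathbb Z^n_+$ satisfy $m_n=0$, $t\langle p,m\rangle\le1$ and $t(m_i+1)\le a_i$ for all $i$. Then, for every rule $R$ and every $\varepsilon>0$,

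$$T_R(\varepsilon)\ge n+\#\{z\in\mathbb Z^n:\ 0\le z\le m,\ \ t\langle p,z\rangle+t-1>\varepsilon\}.$$

*Proof.* Put $c=t(m+\mathbf 1)$ and consider the sub-topical function

$$f(x)=\max\{\min_ix_i,\ \max_i(x_i-c_i)\}.$$

It is nonnegative on $S$, and its vertex values are $v_i=a_i-c_i$. So at stage $n$ a positive point $y$ is free exactly when $y\le c$.

Take $\Lambda=t\mathbb Z^n$. For such a point, $\hat y=t(z+\mathbf 1)$ with $0\le z\le m$, and (3) holds. The set $P$ of Lemma 4 corresponds to the vectors counted in the statement.

The iterates in that lemma have the form $x=tz+(t-L)\mathbf 1$. Since $z_n=0$ and $z\le m$, we have $f(x)=t-L$. Thus the values prescribed there are the values of $f$, and Lemma 3 applies. □

**Theorem 3.** The following statements hold for every rule $R$:

(i) $\rho_R\ge C^{-n}Z$, where $C$ is an absolute constant. Moreover, $\rho_R$ lies between two positive multiples of $\prod_i(a_i/a_n)$, with constants depending only on $n$.

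(ii) If $a=n\mathbf 1$ and $n\ge4$, then $\rho_R\ge T_R(1)\ge F_n/n$, where $F_n$ is the $n$th Fibonacci number.

*Proof.* (i) Take $t=1$, $m_n=0$ and $m_i=\lfloor1/(np_i)\rfloor$ for $i<n$. The hypotheses of Proposition 4 hold, because $p_i\le\frac12$ for $i<n$.

We have $m_1\ge1$. So if $\langle p,m\rangle<\frac14$, then $p_1<\frac14$, and we can increase $m_1$ until $\frac14\le\langle p,m\rangle<\frac12$. This preserves the hypotheses.

By the symmetry $z\mapsto m-z$, at least half of the vectors $0\le z\le m$ have weight at least $\frac18$. Using $np_n\ge1$ and Lemma 2(i), we get

$$T_R(1/9)\ge\frac12\prod_{i=1}^n\frac1{np_i}\ge\frac{Z}{2(2e)^n}.$$

By (1), $Q(1/9)\le C_0n\ln n\cdot16^d$, and the first assertion follows. For the second, combine it with Proposition 1, Lemma 2(i) and the identity $\prod_i(a_i/a_n)=p_n^n/\prod_ip_i$, where $1/n\le p_n\le1$.

(ii) For $2\le k\le n-1$, take $m=\mathbf e_1+\dots+\mathbf e_k$, $t=n/k$ and $\varepsilon=1$. Proposition 4 counts the $z\le m$ with $k-\sum_iz_i<n-k$. There are at least $\binom k{n-1-k}$ of them. For $n\ge4$, these binomial coefficients sum to $F_n$. □

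Finally, we let the accuracy tend to zero. For $n=2$ and constant $f$, the method divides a longest interval in the ratio $p_1:p_2$, which is Kakutani's splitting procedure [7]. In higher dimensions we have no such description of the iterates. Instead, we show that any efficient run contains many isolated regions in which the method can be slowed down.

**Theorem 4.** For each $n\ge2$ there is $c_n>0$ such that, for every simplex $S_a$ and every rule $R$,

$$\limsup_{\varepsilon\to0}\frac{T_R(\varepsilon)}{Q(\varepsilon)}\ge c_n\Big(\frac{a_1}{a_n}\Big)^{1/(n+2)}.$$

*Proof.* Below, $c$ and $C$ denote positive constants depending only on $n$. Distances are measured by $\|x\|=\max_ip_i|x_i|$, so the metric space $S$ does not depend on $p$. Since points of $S$ have equal weight,

$$x,x'\in S,\quad w\ge0,\quad x'\le x+w\quad\Longrightarrow\quad\|x'-x\|\le\langle p,w\rangle.\tag{7}$$

Put $\theta=2\limsup_{\varepsilon\to0}\varepsilon^dT_R(\varepsilon)$. By (1) and Proposition 1, $2\le\theta<\infty$. By (1) and $1/p_1\ge a_1/a_n$, it suffices to prove $\theta\ge c\,p_1^{-1/(n+2)}$. Fix $\varepsilon_0\le1/(8n)$ such that $T_R(\varepsilon)\le\theta\varepsilon^{-d}$ for all $\varepsilon\le\varepsilon_0$.

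Run the method on $f=0$. Say that $x^j$ has depth $L_{j-1}$ if $j>n$, and depth $\infty$ if $j\le n$. By Lemma 3, for each $\varepsilon\le\varepsilon_0$, at most $\theta\varepsilon^{-d}$ iterates have depth greater than $\varepsilon$.

*Step 1: many separated iterates of almost equal depth.* Put $s=c_1\varepsilon_0\theta^{-1/d}$, with $c_1\le1$ a small constant. Choose at least $cs^{-d}$ points $\zeta\in S$, at mutual distances greater than $2s$, with $p_i\zeta_i\ge1/(2n)$ for all $i$.

At the first stage $k$ with $L_k\le s$, we have $h_k(\zeta)\ge-s$. Hence some iterate of depth greater than $s$ satisfies $x^j\le\zeta+s\mathbf 1$. By (7) it is within distance $s$ of $\zeta$. Choose one for each $\zeta$; these iterates are distinct.

At most $c_1^ds^{-d}$ of them have depth greater than $\varepsilon_0$, which is at most half of them if $c_1$ is small. The other depths lie in at most $C\ln\theta$ dyadic intervals. So for some $L\in[s,\varepsilon_0]$, at least $cs^{-d}/\ln\theta$ of the chosen iterates have depth in $(L/2,L]$.

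A ball of radius $6L$ contains at most $C(L/s)^d$ chosen iterates. We can therefore keep at least $cL^{-d}/\ln\theta$ of them at mutual distances greater than $6L$. The balls of radius $3L$ around these are disjoint, and the whole run has at most $2^d\theta L^{-d}$ iterates of depth greater than $L/2$. So at least half of the balls contain at most $K=\lceil C\theta\ln\theta\rceil$ such iterates. Keep only their centers.

Put $t=L/(4K)$ and divide $(L/2,L]$ into $8K$ intervals of length $t/4$. We obtain a set $Y$ of centers whose depths differ by at most $t/4$, with

$$|Y|\ge\frac{cL^{-d}}{K\ln\theta}.\tag{8}$$

From now on let $x^{k+1}$ be the earliest member of $Y$, and put $\gamma=L_k-t>0$. Since the lower approximations increase with the stage,

$$h_k(\xi)\le-\gamma-\tfrac34t\qquad(\xi\in Y).\tag{9}$$

Every $x\in S$ within distance $L$ of $Y$ satisfies $x_i\ge p_ix_i\ge1/(4n)\ge2t$ for all $i$.

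*Step 2: these iterates lie in different components.* Let $W=\{x\in S:h_k(x)\le-\gamma\}$, a finite union of polytopes. For $\xi\in Y$, let $W_\xi$ be the component of $W$ containing $\xi$. We claim that $W_\xi$ lies within distance $L$ of $\xi$.

Let $x\in W$ with $\|x-\xi\|\le L$, and fix $i$. The point $x+2t(a_i\mathbf e_i-\mathbf 1)$ lies in $S$, so the value of $h_k$ there is at least $-L_k>-\gamma-2t$. Hence, for some $j\le k$,

$$x^j<x+\gamma\mathbf 1+2ta_i\mathbf e_i .$$

Since $x+\gamma\mathbf 1$ is free, $x^j_i\ge x_i+\gamma$. Thus $p_ix_i$ lies in an interval of length $2t$ determined by $i$ and $j$.

By (7), $\|x^j-x\|\le\gamma+2t\le2L$. So $x^j$ is one of at most $K$ iterates of depth greater than $L/2$ within distance $3L$ of $\xi$. The possible values of $p_ix_i$ therefore have total length at most $2tK=L/2$. Along a path in $W$ from $\xi$ to a first point at distance $L$, some $p_ix_i$ would traverse an interval of length $L$. This is impossible, which proves the claim. In particular, the $W_\xi$ are distinct.

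*Step 3: each component is cleared slowly.* Keep the first $k$ values equal to zero. Give the value $-\gamma$ to every later iterate, for as long as the current depth exceeds $\gamma+t/2$. The old apexes have weight $1$ and the new ones have weight $1+\gamma$. By Remark 2, the values are admissible. By Lemma 3, this process ends after at most $T_R(t/2)$ evaluations.

Each new iterate $x$ lies in $W$. Suppose that its term exceeds $h_k$ at some $x'\in W$. Then both $x+\gamma\mathbf 1$ and $x'+\gamma\mathbf 1$ lie below $x'-h_k(x')\mathbf 1$, which is free at stage $k$. So the segment from $x$ to $x'$ lies in $W$. Thus only iterates in $W_\xi$ can change the lower approximation on $W_\xi$.

Suppose that an iterate $x\in W_\xi$ is chosen at depth $L'=\gamma+\tau$, where $0<\tau\le t$. Put

$$x'=x-\tau\mathbf e_1+\tau p_1\mathbf 1\in S.$$

Both $x+\gamma\mathbf 1$ and $x'+\gamma\mathbf 1$ lie below the free point $x+L'\mathbf 1$, so $x'\in W_\xi$. The point

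$$x'+(L'-\tau p_1)\mathbf 1=x+L'\mathbf 1-\tau\mathbf e_1$$

remains free after the evaluation, because its first coordinate equals that of the new apex. Hence the minimum of the lower approximation on $W_\xi$ rises by at most $tp_1$.

By (9), this minimum must rise by at least $t/4$ before the process ends. So every $W_\xi$ receives at least $1/(4p_1)$ iterates. With (8), this gives

$$\theta\Big(\frac{8K}{L}\Big)^d\ge T_R(t/2)\ge\frac{|Y|}{4p_1}\ge\frac{cL^{-d}}{p_1K\ln\theta}.$$

Therefore $(\theta\ln\theta)^{n+1}\ge c/p_1$, and so $\theta^{n+2}\ge c/p_1$. This completes the proof. □

## 5 Examples

The figures in this section come from the proved bounds, not from experiments.

**Example 1.** Consider the unit simplex before scaling, with accuracy $1/n$. One evaluation, at the barycenter, always achieves this accuracy. Table 1 gives the bounds of Theorem 2 and Proposition 1 for the cutting angle method with any basic rule.

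Table 1: Worst-case numbers of evaluations in Example 1

| $n$ | Best method | Cutting angle: more than | Cutting angle: at most |
|---|---|---|---|
| 3 | 1 | 3 | 14 |
| 5 | 1 | 35 | 132 |
| 10 | 1 | 24,310 | 92,389 |
| 20 | 1 | 17,672,631,900 | 68,923,264,431 |

**Example 2.** Let $a=(1000,\,1000,\,500/499)$, so that $p=(0.001,\,0.001,\,0.998)$, and let $\varepsilon=2/3$. By Lemma 1, three evaluations suffice for every sub-topical function.

Apply Proposition 4 with $t=1$ and $m=(500,500,0)$. There are $\binom{335}2=55{,}945$ vectors $0\le z\le m$ with $z_1+z_2\ge667$. So, with only three variables, the cutting angle method needs at least $55{,}948$ evaluations in the worst case, whichever rule is used.

## 6 Conclusion

For the worst choice among optimal subproblem solutions, the largest factor by which the worst-case evaluation count of the method of [5] can be improved is $Z(a)$, up to a factor $O(n)$. The improvement is achieved by the fixed designs of Lemma 1. In fixed dimension, every rule has a loss of the same order, $\prod_i(a_i/\min_ja_j)$. The experiments in [5] have $n\le3$ and intercept ratios at most $3$, where $Z(a)$ is small.

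We have not determined the loss in the limit $\varepsilon\to0$. Its upper limit lies between $c_n(a_1/a_n)^{1/(n+2)}$ and $Z(a)$, and closing this gap remains open.
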